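# A SHORT PROOF THAT PAKKT REGULARITY IS THE WEAKEST STRICT CONSTRAINT QUALIFICATION FOR PAKKT POINTS WITH ABSTRACT SET CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fazzio, Sánchez and Schuverdt proved that, for smooth problems with an additional closed and regular abstract set, PAKKT regularity is the weakest condition under which every positive approximate Karush–Kuhn–Tucker (PAKKT) point is a KKT point. We give a shorter proof, valid for every closed abstract set. One scalar, the relative size of the multipliers with the wrong sign, expresses both the PAKKT condition and the outer limit that defines PAKKT regularity. For a closed convex abstract set, we also reprove their theorem that feasible, PAKKT regular limit points of the safeguarded augmented Lagrangian method are KKT points. This proof does not separate bounded from unbounded multipliers, and it uses a strictly weaker constraint qualification.

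## 1. Introduction

In many optimization models, some constraints are given by smooth functions while the others are kept together in a set. This leads to the problem

$$
\begin{aligned}
&\text{Minimize } f(x)\\
&\text{s. t. } h(x)=0,\quad g(x)\leqslant 0,\quad x\in X,
\end{aligned}\tag{1.1}
$$

where $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^p$ are continuously differentiable and $X\subset\mathbb R^n$ is nonempty and closed. We denote the feasible set by $\Omega$, and the set of inequality constraints active at $x\in\Omega$ by $I_g(x)$.

Sequential optimality conditions describe the points that algorithms can approach. For $X=\mathbb R^n$, the approximate KKT condition was studied in [3], and the weakest constraint qualification under which it implies the KKT conditions was found in [6]. The PAKKT condition [2] adds a sign requirement on the dominant multipliers, in the tradition of [10, 8]. Its companion constraint qualification, PAKKT regularity, was also introduced in [2].

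Fazzio, Sánchez and Schuverdt [9] extended this theory to (1.1). Their main theorem [9, Theorem 3.7] says that PAKKT regularity is the weakest condition that turns PAKKT points into KKT points. Its algorithmic counterpart [9, Theorem 5.3] concerns the safeguarded augmented Lagrangian method (ALM) of [1]. Both proofs sort the multipliers into index sets according to their limiting size, and then build two parameter sequences from nested minima and maxima over these sets. The first proof needs a separate argument for the converse. The second also treats bounded and unbounded multipliers separately.

Our purpose is to prove both theorems without that construction. We measure the violation of the sign requirement by one number, defined at a single primal-dual pair. In terms of this number, the PAKKT condition and membership in the relevant outer limit become the same statement, which gives both directions of the main theorem at once. The original proof is not long, so the gain here lies mostly in the removal of its auxiliary objects. For the ALM, we subtract a bounded vector from the multiplier estimate, after which no component has the wrong sign.

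Some ingredients come from earlier work. Testing a constraint qualification with linear objectives is the device used in [6, 2, 9]. The boundedness of the difference between the ALM multiplier and the quadratic penalty multiplier is used in [11, proof of Theorem 3.7], which follows [5], to bound the dual sequence under a Polyak–Łojasiewicz inequality. For $X=\mathbb R^n$, the strongest possible convergence result for the ALM was characterized in [4]. As we recall it, that paper also relates the ALM to the external penalty method. Our Definition 4.1 should be regarded as a variant of its condition, and we claim no novelty for it.

Section 2 fixes the terminology and Section 3 proves the main theorem. Section 4 compares PAKKT regularity with a condition on the quadratic penalty, which Section 5 applies to the ALM. Section 6 concludes.

**Notation.** We write $u_+$ for the componentwise positive part of $u$, and $P_S$ for the Euclidean projection onto a closed convex set $S$. As in [9], $\gamma_k\downarrow0$ means that $\gamma_k>0$ and $\gamma_k\to0$. The maximum of the empty set is $0$.

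## 2. Preliminaries and definitions

Let $N_X(x)$ be the limiting normal cone to $X$ at $x$. It consists of the limits of vectors $z^k$ that lie in the polar of the tangent cone to $X$ at points $x^k\in X$ with $x^k\to x$. The set $X$ is assumed to be regular in [9], but we will not need this. We use one standard fact, and only in Section 5: if $X$ is closed and convex, then [12, Proposition 6.17]

$$u-P_X(u)\in N_X(P_X(u))\qquad\text{for all }u\in\mathbb R^n.\tag{2.1}$$

To treat all constraints together, put $c=(h,g)$ and $y=(\lambda,\mu)\in\mathbb R^m\times\mathbb R^p$, and write

$$\nabla c(x)y=\sum_{i=1}^{m+p}y_i\nabla c_i(x),\qquad \delta(y)=\|(1,y)\|_\infty .$$

Given $x^*\in\Omega$, define

$$Y=\{(\lambda,\mu)\in\mathbb R^m\times\mathbb R^p_+:\ \mu_j=0\text{ for }j\notin I_g(x^*)\},$$

$$K=\{\nabla c(x^*)y+\omega:\ y\in Y,\ \omega\in N_X(x^*)\}.$$

**Definition 2.1.** The point $x^*\in\Omega$ is a *KKT point* of (1.1) if $-\nabla f(x^*)\in K$.

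## 3. The PAKKT condition and its weakest strict constraint qualification

We first recall the two definitions of [9] in the present notation.

**Definition 3.1** ([9, Definition 3.2]). The point $x^*\in\Omega$ is a *PAKKT point* if there are $x^k,\tilde x^k\in X$ tending to $x^*$, multipliers $y^k=(\lambda^k,\mu^k)\in\mathbb R^m\times\mathbb R^p_+$ and vectors $\varepsilon^k\to0$ such that

$$\varepsilon^k-\nabla f(x^k)-\sum_{i=1}^m\lambda_i^k\nabla h_i(x^k)-\sum_{j\in I_g(x^*)}\mu_j^k\nabla g_j(x^k)\in N_X(\tilde x^k),\tag{3.1}$$

$$\min\{-g(x^k),\mu^k\}\to0,\tag{3.2}$$

$$y_i^kc_i(x^k)>0\quad\text{if}\quad \ell_i:=\lim_{k\to\infty}\frac{|y_i^k|}{\delta(y^k)}>0.\tag{3.3}$$

As in the proofs of [9], the limits $\ell_i$ are understood to exist. Since we may pass to subsequences, the same points are obtained if we use upper limits, or if we require (3.3) only for large $k$.

**Definition 3.2** ([9, Definition 3.6]). For $x,\tilde x\in X$ and $\alpha,\beta\geqslant0$, let $K^+(x,\tilde x,\alpha,\beta)$ be the set of vectors $\nabla c(x)y+\omega$ with $y\in Y$, $\omega\in N_X(\tilde x)$ and

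$$y_ic_i(x)\geqslant\alpha\quad\text{whenever}\quad |y_i|>\beta\,\delta(y).\tag{3.4}$$

Let $K^\infty$ be the set of limits of vectors $v^k\in K^+(x^k,\tilde x^k,\alpha_k,\beta_k)$, where $x^k,\tilde x^k\to x^*$, $\alpha_k\downarrow0$ and $\beta_k\downarrow0$. The point $x^*$ is *PAKKT regular* if $K^\infty\subset K^+(x^*,x^*,0,0)$.

Since $y_ic_i(x^*)=0$ for all $y\in Y$, we have $K^+(x^*,x^*,0,0)=K$. Thus PAKKT regularity means $K^\infty\subset K$.

We say that $y_i$ has the *wrong sign* at $x$ if $y_ic_i(x)\leqslant0$. The relative size of the wrongly signed multipliers is

$$w(x,y)=\max\left\{\frac{|y_i|}{\delta(y)}:\ y_ic_i(x)\leqslant0\right\}.$$

**Lemma 3.3.** *Let $x^*\in\Omega$ and $v=-\nabla f(x^*)$. The following are equivalent:*

(a) *$x^*$ is a PAKKT point;*

(b) *there are $x^k,\tilde x^k\in X$ tending to $x^*$, $y^k\in Y$ and $\omega^k\in N_X(\tilde x^k)$ such that*
$$\nabla c(x^k)y^k+\omega^k\to v\qquad\text{and}\qquad w(x^k,y^k)\to0;$$

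(c) *$v\in K^\infty$.*

*Proof.* (a)⇔(b). We may replace (3.2) by the requirement $y^k\in Y$. Indeed, (3.2) makes the inactive multipliers tend to zero, so setting them to zero changes neither (3.1) nor the limits $\ell_i$. Conversely, $y^k\in Y$ and $g(x^k)\to g(x^*)$ imply (3.2). Condition (3.1), for some $\varepsilon^k\to0$, is then the first limit in (b), because $\nabla f$ is continuous.

By taking a subsequence, we may assume that the limits $\ell_i$ exist in (b) as well. An index $i$ contributes $\ell_i+o(1)$ to the maximum $w(x^k,y^k)$ when $y_i^k$ has the wrong sign, and nothing otherwise. Hence $w(x^k,y^k)\to0$ if and only if (3.3) holds for large $k$.

(b)⇔(c). The inequality $w(x,y)\leqslant\beta$ says that $y_ic_i(x)>0$ whenever $|y_i|>\beta\delta(y)$. As there are finitely many indices, this holds if and only if (3.4) holds for some $\alpha>0$, and hence for all smaller ones. So (c) gives (b) with $w(x^k,y^k)\leqslant\beta_k$. In turn, (b) gives (c) with $\beta_k=w(x^k,y^k)+1/k$ and any sufficiently small $\alpha_k\in(0,1/k)$. $\square$

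The main theorem follows at once.

**Theorem 3.4** ([9, Theorem 3.7]). *Let $X$ be closed and $x^*\in\Omega$. If $x^*$ is a PAKKT point and is PAKKT regular, then it is a KKT point. Conversely, suppose that $x^*$ is a KKT point for every continuously differentiable objective for which it is a PAKKT point. Then $x^*$ is PAKKT regular.*

*Proof.* By Lemma 3.3, the implication "PAKKT ⇒ KKT" for an objective $f$ reads

$$-\nabla f(x^*)\in K^\infty\ \Longrightarrow\ -\nabla f(x^*)\in K.$$

Every $v\in\mathbb R^n$ equals $-\nabla f(x^*)$ for $f(x)=-v^tx$. Therefore the implication holds for all $f$ if and only if $K^\infty\subset K$. $\square$

## 4. Relation between PAKKT regularity and the quadratic penalty

The convergence proof in the next section needs only a part of $K^\infty$. Let

$$r(x)=(h(x),g(x)_+),\qquad \Phi(x)=\tfrac12\|r(x)\|_2^2,$$

so that $\nabla\Phi(x)=\nabla c(x)r(x)$.

**Definition 4.1** (compare [4]). Let $K^{\rm pen}$ be the set of limits of vectors $\rho_k\nabla\Phi(x^k)+\omega^k$, where $\rho_k>0$, the points $x^k,\tilde x^k\in X$ tend to $x^*$, and $\omega^k\in N_X(\tilde x^k)$. The point $x^*\in\Omega$ is *penalty regular* if $K^{\rm pen}\subset K$.

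**Proposition 4.2.** *We have $K^{\rm pen}\subset K^\infty$. In particular, every PAKKT regular point is penalty regular.*

*Proof.* For large $k$, the vector $y^k=\rho_kr(x^k)$ lies in $Y$. Since $y_i^kc_i(x^k)=\rho_kr_i(x^k)^2$, no nonzero component has the wrong sign, so $w(x^k,y^k)=0$. Now apply the implication (b)⇒(c) of Lemma 3.3, which does not involve $f$. $\square$

The converse fails. The constraints in the following example are, to our recollection, those of an example in [7].

**Example 4.3.** Let $X=\mathbb R^2$, $h(x)=(x_1,x_1x_2)$ and $x^*=0$, with no inequality constraints. Then $K=\mathbb R\times\{0\}$.

For $x^k=(1/k,1/k)$ and $y^k=(-1,k)$ we have $\nabla c(x^k)y^k=(0,1)$ and $w(x^k,y^k)=1/k$. Thus $(0,1)\in K^\infty\setminus K$, and $x^*$ is not PAKKT regular.

On the other hand, $\nabla\Phi(x)=x_1(1+x_2^2,\ x_1x_2)$. The second component is the first one multiplied by $x_1x_2/(1+x_2^2)$, a factor that tends to zero as $x\to0$. Hence $K^{\rm pen}\subset K$, and $x^*$ is penalty regular.

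## 5. Convergence of the augmented Lagrangian method

In this section, as in [9, Section 5], $X$ is closed and convex. The augmented Lagrangian is

$$L(x,\lambda,\mu,\rho)=f(x)+\lambda^th(x)+\frac\rho2\|h(x)\|_2^2+\frac1{2\rho}\Big(\|(\mu+\rho g(x))_+\|_2^2-\|\mu\|_2^2\Big).$$

**Algorithm 1** ([9, Algorithm 1]). Choose $\tau\in[0,1)$, $\gamma>1$, $\rho_1>0$, $V_0\geqslant0$ and tolerances $\epsilon_k\to0$. Choose a compact box $B\subset\mathbb R^m\times\mathbb R^p_+$ and $(\bar\lambda^1,\bar\mu^1)\in B$. For $k=1,2,\dots$, perform the following steps.

*Step 1.* Find $x^k\in X$ such that $\|\tilde x^k-x^k\|_\infty\leqslant\epsilon_k$, where
$$\tilde x^k=P_X\big(x^k-\nabla_xL(x^k,\bar\lambda^k,\bar\mu^k,\rho_k)\big).$$
Stop if no such point can be found.

*Step 2.* Set
$$y^{k+1}=\big(\bar\lambda^k+\rho_kh(x^k),\ (\bar\mu^k+\rho_kg(x^k))_+\big),\qquad(\bar\lambda^{k+1},\bar\mu^{k+1})=P_B(y^{k+1}),$$
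$$\sigma_j^k=\max\{g_j(x^k),-\bar\mu_j^k/\rho_k\},\qquad V_k=\max\{\|h(x^k)\|_\infty,\|\sigma^k\|_\infty\}.$$

*Step 3.* Set $\rho_{k+1}=\rho_k$ if $V_k\leqslant\tau V_{k-1}$, and $\rho_{k+1}=\gamma\rho_k$ otherwise.

By Proposition 4.2, the next result contains [9, Theorem 5.3].

**Theorem 5.1.** *Let $X$ be closed and convex, and let $x^*$ be a feasible limit point of an infinite sequence $\{x^k\}$ generated by Algorithm 1. If $x^*$ is penalty regular, and in particular if it is PAKKT regular, then it is a KKT point of* (1.1).

*Proof.* Write

$$y^{k+1}=\rho_kr(x^k)+b^k.$$

Then $b_i^k=\bar\lambda_i^k$ for $i\leqslant m$, and

$$b_{m+j}^k=(\bar\mu_j^k+\rho_kg_j(x^k))_+-(\rho_kg_j(x^k))_+\in[0,\bar\mu_j^k].$$

So $\{b^k\}$ is bounded. From now on, $k$ runs over a subsequence along which $x^k\to x^*$ and $b^k\to b$.

The usual complementarity argument shows that $b\in Y$. Suppose that $g_j(x^*)<0$ and $b_{m+j}>0$. For large $k$ we then have $g_j(x^k)<0$ and $\bar\mu_j^k+\rho_kg_j(x^k)>0$, so that

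$$\sigma_j^k=g_j(x^k)\qquad\text{and}\qquad\rho_k<\bar\mu_j^k/|g_j(x^k)|.$$

The nondecreasing sequence of penalty parameters has a bounded subsequence, so it increases only finitely often. Step 3 then gives $V_k\to0$. This contradicts $\sigma_j^k\to g_j(x^*)<0$.

By (2.1), the vector

$$\omega^k=x^k-\nabla_xL(x^k,\bar\lambda^k,\bar\mu^k,\rho_k)-\tilde x^k$$

belongs to $N_X(\tilde x^k)$. The gradient in this formula equals $\nabla f(x^k)+\nabla c(x^k)y^{k+1}$. Since $\tilde x^k-x^k\to0$, we obtain

$$\rho_k\nabla\Phi(x^k)+\omega^k=x^k-\tilde x^k-\nabla f(x^k)-\nabla c(x^k)b^k\ \longrightarrow\ -\nabla f(x^*)-\nabla c(x^*)b.$$

This limit lies in $K^{\rm pen}\subset K$, so it equals $\nabla c(x^*)y+\omega$ for some $y\in Y$ and $\omega\in N_X(x^*)$. As $y+b\in Y$, we conclude that

$$-\nabla f(x^*)=\nabla c(x^*)(y+b)+\omega\in K.\qquad\square$$

## 6. Conclusions

For a smooth problem with a closed abstract set, the PAKKT sign requirement and the parameters $\alpha,\beta$ in PAKKT regularity both express that $w(x^k,y^k)\to0$. This gives the main theorem of [9] without index sets of dominant multipliers and without a separate sequence argument for the converse.

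When the abstract set is also convex, the ALM multiplier is a bounded shift of a vector for which $w=0$ exactly. This gives the convergence theorem of [9] whether or not the multipliers are bounded. By Example 4.3, the hypothesis used in this argument is strictly weaker than PAKKT regularity.
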